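# LAWS OF SMALL NUMBERS WITH NEGATIVE WEIGHTS: HIGHER ORDER RATES FOR GENERAL REGRESSION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $X\in\mathbb R^d$, and let $Q_z$ be the conditional distribution of $Y$ given $X=z$. We want to know some feature $T(Q_x)$ at one point $x$. If we had an *ideal sample*, that is, independent draws from $Q_x$, all of ordinary statistics would be at our disposal. How many ideal observations is the actual sample worth, when nothing is assumed about the form of $T$?

Falk and Reiss [11] and Falk and Marohn [10] gave an answer through a law of small numbers. Under second order smoothness at an interior point, the responses whose covariates fall into a window of width $h$ are within Hellinger distance $O(h^d+(nh^d)^{1/2}h^2)$ of an ideal Poisson sample. Thus $o(n^{4/(d+4)})$ ideal observations are available for any purpose. A nearest neighbour version is Theorem 3.5.2 in Falk et al. [9]. Bugni et al. [3] recently obtained $o(n^{2/(d+2)})$ observations under weaker conditions, which admit boundary points. Further smoothness does not improve these approximations, because the bias of a window does not in general fall below the order $h^2$.

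For particular functionals one can do better. Under smoothness of order $\beta$, the conditional mean (Stone [15]) and conditional quantiles (Chaudhuri [6]) can be estimated as accurately as from

$$k_n:=n^{2\beta/(2\beta+d)}$$

ideal observations; see Carroll et al. [4] for estimating equations. These results rest on local polynomials, whose weights are partly negative, and each uses the form of the functional. For an arbitrary estimator it is not even clear what an observation with negative weight should mean.

We give it the following meaning. Keep the $i$th observation with probability $p_i$, apply the estimator to what is kept, and average over the selection. The average is a polynomial in $p_1,\dots,p_n$, and we evaluate this polynomial at signed weights. The resulting coefficients can have exponentially large total mass. Nevertheless the mean squared error is controlled by that under an ideal Poisson sample (Theorem 1.1).

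For regression we make three assumptions, stated as (4)–(6) below. The design is bounded from below on a cone with vertex $x$. The ratio $dQ_z/dQ_x$ has an expansion of known order $\beta$ in $L_2(Q_x)$. Its large values obey a tail bound of the same order. The response space is arbitrary, and $x$ may be a boundary point. We prove the following.

1. Let $\lambda=o(k_n)$. *Every* Hilbert space valued estimator based on an ideal Poisson sample of mean size $\lambda$ has an explicit counterpart based on the actual sample. Off an event of probability $o(1)$, its mean squared error is larger by a factor of at most $1+o(1)$ (Corollary 2.1.3). The order $k_n$ cannot be increased (Theorem 2.2.1).

2. If the probability of large ratios is of smaller order than the tail bound allows, every real functional with a root-$k$ consistent estimator can be estimated at $x$ with Stone's rate $n^{-\beta/(2\beta+d)}$ (Theorem 2.2.2). No differentiability of the functional is required.

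3. At interior points, for $\beta>2$ and $n^{4/(d+4)}\ll\lambda\ll k_n$, the bound of Falk and Marohn measures computation. Its square $\lambda(\lambda/n)^{4/d}$ is the exact worst case order of the logarithm of the number of evaluations needed to transfer a bounded, consistent estimator given as a black box (Theorems 2.4.1 and 2.4.2).

Several ingredients are known. The polynomial is the multilinear extension of Owen [13], and the species estimator of Good and Toulmin [12] can be read as a thinning with retention probability above one. Contractions of the underlying $L_2$-space act on Poisson functionals as $L_2$-contractions which need not be positive; see Surgailis [16]. We use the space of Bargmann [2], whose composition operators were studied by Carswell et al. [5], and an inequality familiar from the Charlier–Parseval method of Zacharovas and Hwang [17]. To our knowledge, Theorem 1.1 and the transfer of arbitrary estimators are new.

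## 1. Foundations: Poisson process approximation with signed weights

Let $(S,\mathcal B)$ be a measurable space and $\mathbb H$ a separable Hilbert space. A *statistic* $\varphi$ is a sequence of symmetric measurable maps $\varphi_k:S^k\to\mathbb H$, $k\ge0$. We regard it as a function of the point measure $N=\sum_{j\le k}\varepsilon_{y_j}$. If $N^*$ is a Poisson process with finite intensity measure $\nu$, then

$$E\|\varphi(N^*)\|^2=e^{-\nu(S)}\sum_{k\ge0}\frac1{k!}\int\|\varphi_k\|^2\,d\nu^k .$$

Let $Y_1,\dots,Y_n$ be independent random elements of $S$, and put $N_I:=\sum_{i\in I}\varepsilon_{Y_i}$. For $p=(p_1,\dots,p_n)$ define the *signed thinning*

$$U_p\varphi:=\sum_{I\subset\{1,\dots,n\}}\varphi(N_I)\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i).\tag{1}$$

If $p_i$ is the indicator of a data window, this is $\varphi$ applied to the truncated empirical process of [10]. We allow arbitrary real $p_i$. For use in Section 2.4 we even allow complex ones, $\mathbb H$ being then complexified.

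The operator $U_p$ is linear and fixes constants. For functions $\psi$ and $u$ on $S$,

$$U_p\Big(\int\psi\,dN\Big)=\sum_ip_i\psi(Y_i),\qquad U_p\Big(\prod_{y\in N}(1+u(y))\Big)=\prod_i(1+p_iu(Y_i)).\tag{2}$$

**Theorem 1.1. (Signed Poisson process approximation).** *Suppose that $Y_i$ has $\nu$-density $f_i$, and put*

$$a:=\sum_i|p_i|^2\int f_i^2\,d\nu,\qquad b^2:=\int\Big|\sum_ip_if_i-1\Big|^2d\nu,\qquad v:=\Big\|\sum_i|p_i|^2f_i\Big\|_{L_\infty(\nu)} .$$

*If $v\le1/9$ and $a<1/3$, then for every statistic $\varphi$ and every $\theta\in\mathbb H$*

$$E\|U_p\varphi-\theta\|^2\le\frac{e^{3b^2}}{1-3a}\,E\|\varphi(N^*)-\theta\|^2 .\tag{3}$$

The quantities $a$ and $b$ correspond to the two steps of approximation in [10]. If all $Y_i$ have distribution $Q$, $p_i\in[0,1]$ and $\nu=\lambda Q$ with $\lambda=\sum p_i$, then $a=\sum p_i^2/\lambda$ is the usual error of Poisson approximation. The quantity $b$ measures the distance between the actual and the ideal intensity, and here the signs can produce cancellation. The total mass $\prod_i(|p_i|+|1-p_i|)$ of the coefficients in (1) does not enter.

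**Example.** Let $S$ be finite and $\varphi(N)=\sum_{s\in S}g(N\{s\})$, as for many estimators of entropy or support size. Then $U_p\varphi=\sum_s\sum_jg(j)c_{sj}$, where $c_{sj}$ is the coefficient of $t^j$ in $\prod_{i:Y_i=s}(1-p_i+p_it)$. In this case (1) is easy to compute.

The proof uses the following standard fact. A standard complex Gaussian vector has independent, rotation invariant Gaussian coordinates with $E|\zeta_j|^2=1$.

**Lemma 1.2.** *Let $D:\mathcal E\to\mathcal E'$ be a linear contraction between finite dimensional complex Hilbert spaces. Let $F$ be entire on $\mathcal E'$ and let $\zeta$ be standard complex Gaussian in $\mathcal E'$. Then for finitely many $c_j\in\mathbb C$ and $u_j\in\mathcal E$*

$$\Big|\sum_jc_jF(Du_j)\Big|^2\le E|F(\zeta)|^2\sum_{j,l}c_j\bar c_l\,e^{\langle u_j,u_l\rangle}.$$

**Proof.** If $F$ has Taylor coefficients $F_\alpha$, then $E|F(\zeta)|^2=\sum_\alpha\alpha!\,|F_\alpha|^2$. By the Cauchy–Schwarz inequality, the left side is at most this number times

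$$\sum_\alpha\frac1{\alpha!}\Big|\sum_jc_j(Du_j)^\alpha\Big|^2=\sum_{m\ge0}\frac1{m!}\Big\|D^{\otimes m}\sum_jc_ju_j^{\otimes m}\Big\|^2 .$$

Omitting the contractions $D^{\otimes m}$ gives the assertion. ∎

**Proof of Theorem 1.1.** *Step 1: Reduction to exponential statistics.* Subtracting $\theta$ and expanding in an orthonormal basis, we may assume that $\varphi$ is scalar and $\theta=0$. Indices with $p_i=0$ can be dropped. The remaining $f_i$ are bounded by $v/|p_i|^2$. Hence each map $\varphi\mapsto\varphi(N_I)$, and with them $U_p$, is continuous from $L_2(N^*)$ to $L_2(P)$. It therefore suffices to prove (3) on a dense set.

The statistics which depend only on the counts in some finite measurable partition are dense. For such a statistic we replace $S$ by the set of cells of positive measure and each $f_i$ by its cell averages. By Jensen's inequality this does not increase $a$, $b$ or $v$. So let $S$ be finite.

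Let $\mathcal E$ be the complex space $L_2(\nu)$, and for $u\in\mathcal E$ put

$$\varphi_u(N):=e^{-\int u\,d\nu}\prod_{y\in N}(1+u(y)).$$

Then $E\varphi_u(N^*)\overline{\varphi_{u'}(N^*)}=e^{\langle u,u'\rangle}$. The $\varphi_u$ span a dense subspace of $L_2(N^*)$, by the uniqueness of generating functions. We may thus assume that $\varphi=\sum_jc_j\varphi_{u_j}$.

*Step 2: An entire function.* Let $Z$ be a complex function of $Y_1,\dots,Y_n$ with $E|Z|^2=1$. Define linear forms on $\mathcal E$ by

$$\alpha_i(u):=p_iEu(Y_i)=\int u\,p_if_i\,d\nu,\qquad\gamma(u):=\sum_i\alpha_i(u)-\int u\,d\nu .$$

Their norms satisfy $\sum_i\|\alpha_i\|^2=a$ and $\|\gamma\|=b$.

Let $\mathcal E_i$ be the space of functions with mean zero in $L_2(f_i\nu)$. On $\mathcal E':=\mathcal E\oplus\mathcal E\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_n$ define

$$F(s,t,g):=e^{\sqrt3\gamma(s)}\,E\Big[Z\prod_ie^{-z_i}\big(1+z_i+e^{-1/2}g_i(Y_i)\big)\Big],\qquad z_i:=\sqrt3\,\alpha_i(t).$$

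Put

$$Du:=\Big(\frac u{\sqrt3},\ \frac u{\sqrt3},\ \big(e^{1/2}p_i(u-Eu(Y_i))\big)_{i\le n}\Big).$$

Then $\|Du\|^2\le(2/3+ev)\|u\|^2\le\|u\|^2$. By (2),

$$F(Du)=e^{-\int u\,d\nu}\,E\Big[Z\prod_i(1+p_iu(Y_i))\Big]=E[Z\,U_p\varphi_u].$$

*Step 3: The Gaussian mean of $|F|^2$.* Let $s,t,g$ be independent standard complex Gaussian vectors. Integration over $s$ gives the factor $e^{3b^2}$.

Fix $t$ and expand the product in $F$. The second factor of $F$ becomes

$$\sum_Id_I\,E\Big[Z\prod_{i\in I}g_i(Y_i)\Big],\qquad d_I:=\prod_{i\in I}e^{-1/2-z_i}\prod_{i\notin I}(1+z_i)e^{-z_i}.$$

Write $g_i=\sum_r\zeta_{ir}e_{ir}$ with an orthonormal basis $(e_{ir})_r$ of $\mathcal E_i$. As $I$ and $(r_i)_{i\in I}$ vary, the monomials $\prod_{i\in I}\zeta_{ir_i}$ are orthonormal. So are the products $\prod_{i\in I}e_{ir_i}(Y_i)$, since their factors are independent and centered. By Bessel's inequality, the mean over $g$ of the squared modulus of the sum is at most $\max_I|d_I|^2$.

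For every complex $z$,

$$|1+z|^2e^{-2\operatorname{Re}z}\le e^{|z|^2},\qquad e^{-1-2\operatorname{Re}z}\le e^{|z|^2}.$$

The first inequality follows from $1+y\le e^y$, and the second from $|1+z|^2\ge0$. Consequently

$$\max_I|d_I|^2\le\exp\Big(3\sum_i|\alpha_i(t)|^2\Big).$$

The Hermitian form $\sum_i|\alpha_i(t)|^2$ has eigenvalues $\kappa_j\ge0$ with sum $a$. The mean of the last expression over $t$ is therefore $\prod_j(1-3\kappa_j)^{-1}\le(1-3a)^{-1}$.

Lemma 1.2 now yields

$$|E[Z\,U_p\varphi]|^2\le\frac{e^{3b^2}}{1-3a}\,E|\varphi(N^*)|^2 .$$

Taking the supremum over $Z$ proves (3). ∎

## 2. Estimation of conditional curves

We first apply Theorem 1.1 to the regression sample. Nonparametric and semiparametric consequences follow, and the last part determines the computational cost.

### 2.1. The signed thinning approach

Let $Y$ take values in $S$. Fix $x\in\mathbb R^d$ and $\beta\ge1$, and write $Q:=Q_x$. Let $\Lambda\subset\mathbb R^d$ be a nonempty open cone, and put $\Lambda_h:=\{z\in\Lambda:\|z\|<h\}$. The case $\Lambda=\mathbb R^d$ is that of an interior point. About the design we assume, for some $g_0>0$ and $\varepsilon_0\in(0,1]$, that

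$$P\{X\in A\}\ge g_0\operatorname{vol}(A)\quad\text{for all Borel sets }A\subset x+\Lambda_{\varepsilon_0}.\tag{4}$$

For $z\in x+\Lambda_{\varepsilon_0}$ let $Q_z$ have a $Q$-density $\ell_z(y)$, measurable in $(z,y)$. Denote by $\|\cdot\|_q$ the norm of $L_q(Q)$. With constants $L>0$, $M\ge2$ and multi-indices $j$, we require

$$\Big\|\ell_z-1-\sum_{0<|j|<\beta}(z-x)^jr_j\Big\|_2\le L\|z-x\|^\beta\quad\text{for some }r_j\text{ with }\|r_j\|_2\le L,\tag{5}$$

$$\|\ell_z1_{\{\ell_z>M\}}\|_2\le L\|z-x\|^\beta .\tag{6}$$

No smoothness in $y$ is assumed. Condition (6) implies

$$\pi(h):=\sup_{z\in x+\Lambda_h}Q_z\{\ell_z>M\}\le L^2h^{2\beta}/M .$$

Unless stated otherwise, the positive constants $c,C,c_1,h_0$ depend only on $d,\beta,\Lambda,g_0,\varepsilon_0,L,M$, which we treat as known. They do not depend on $S$, $Q$, $\mathbb H$ or $\varphi$. The values of $c$ and $C$ may change from line to line.

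**Lemma 2.1.1.** *Assume (4) and let $h\le\varepsilon_0$. There is an event $G_0$ with $P(G_0^c)\le Ce^{-cnh^d}$ on which there exist an index set $I_0\subset\{i:X_i\in x+\Lambda_h\}$ and weights $w_i$, vanishing outside $I_0$, such that*

$$|I_0|\le Cnh^d,\qquad|w_i|\le\frac C{nh^d},\qquad\sum_iw_i\,q(X_i)=q(x)\tag{7}$$

*for all polynomials $q$ of degree less than $\beta$.*

*If $\Lambda=\mathbb R^d$ and $\beta\ge2$, there are also weights $w_i^+$, vanishing outside $I_0$, which reproduce affine functions in the same sense and satisfy $c\le nh^dw_i^+\le C$ on $I_0$. All these objects are measurable functions of $X_1,\dots,X_n$.*

**Proof.** We may assume $nh^d\ge1$, since otherwise $G_0=\emptyset$ will do. Choose distinct nodes $t_1,\dots,t_J\in\Lambda_1$ such that no nonzero polynomial of degree less than $\beta$ vanishes at all of them. The linear system $\sum_j\omega_jq(t_j)=q(0)$, with $q$ running through the monomials, has full row rank. Its solution of minimal norm is continuous in the nodes. It therefore stays bounded when they vary in small disjoint balls $B_j\subset\Lambda_1$.

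Each set $x+hB_j$ has probability at least $c_0h^d$ for some $c_0>0$. Let $G_0$ be the event that each of these sets contains at least $m:=\lceil c_0nh^d/2\rceil$ design points. Chernoff's inequality gives the bound for $P(G_0^c)$. From the first $m$ points of each set form $m$ groups, each with one point from every set. Within each group use the weights $\omega_j/m$ belonging to the nodes $(X_i-x)/h$. This gives (7).

In the interior case choose the nodes symmetric about $0$. The minimal solution for affine $q$ is then the constant $1/J$, and it stays between $1/(2J)$ and $2/J$ if the balls are small. This gives $w^+$. ∎

Put $w:=0$ outside $G_0$. Let $N_\lambda^*$ be the ideal Poisson process with intensity $\lambda Q$. Given any statistic $\varphi$ designed for $N_\lambda^*$, our estimator is $U_{\lambda w}\varphi$. The following is our main result.

**Theorem 2.1.2. (Transfer of arbitrary estimators).** *Assume (4)–(6). There are constants $c_1,h_0$ with the following property. For $h\le h_0$ and $0<\lambda\le c_1nh^d$ there is an event $G\subset G_0$ with*

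$$P(G_0\setminus G)\le Cnh^d\pi(h)\le C'nh^{d+2\beta}$$

*such that, for every statistic $\varphi$ and every $\theta\in\mathbb H$,*

$$E\big(\|U_{\lambda w}\varphi-\theta\|^21_G\big)\le K\,E\|\varphi(N_\lambda^*)-\theta\|^2,\qquad K:=\exp\Big\{C\Big(\frac\lambda{nh^d}+\lambda h^{2\beta}\Big)\Big\}.\tag{8}$$

Since $nh^{d+2\beta}=(nh^d/k_n)^{(d+2\beta)/d}$, the choice $nh^d=(k_n\max(\lambda,1))^{1/2}$ gives at once:

**Corollary 2.1.3.** *Under (4)–(6), if $\lambda=o(k_n)$, then $h$ can be chosen so that (8) holds with $K\to1$ and $P(G)\to1$.*

**Example.** Suppose that $\|\ell_z-1\|_q=O(\|z-x\|)$ for some $q\ge2\beta$. Since $\ell^21_{\{\ell>2\}}\le4|\ell-1|^q$, condition (6) holds with $M=2$. If $q>2\beta$, then also $\pi(h)=o(h^{2\beta})$.

For the bivariate normal distribution, $\ell_z=\exp(t\xi-t^2/2)$, where $\xi$ is the standardized response and $t$ is proportional to $z-x$. This can be expanded to any order in every $L_q(Q)$, so that (5) and (6) hold for all $\beta$. Squaring the expansion (2) of [10], which has fourth moments, shows that it implies (5) and (6) with $\beta=2$.

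**Proof of Theorem 2.1.2.** Write $\ell_i:=\ell_{X_i}$ and put

$$G:=G_0\cap\{\ell_i(Y_i)\le M\text{ for all }i\in I_0\}.$$

The bound for $P(G_0\setminus G)$ follows from (7). Choose $h_0\le\varepsilon_0$ with $L^2h_0^{2\beta}/M\le1/2$.

Given the design and $G$, the $Y_i$, $i\in I_0$, are independent with $Q$-densities

$$\tilde\ell_i:=\frac{\ell_i1_{\{\ell_i\le M\}}}{Q_{X_i}\{\ell_i\le M\}} .$$

By (6),

$$\tilde\ell_i\le2M,\qquad\|\tilde\ell_i-\ell_i\|_2\le Lh^\beta+2M\pi(h)\le Ch^\beta .\tag{9}$$

Apply Theorem 1.1 conditionally, with $\nu=\lambda Q$, $f_i=\tilde\ell_i/\lambda$ and $p_i=\lambda w_i$. Then

$$\max(a,v)\le2M\lambda\sum_iw_i^2\le C\frac\lambda{nh^d},$$

which is at most $1/9$ if $c_1$ is small. The weights sum to one, annihilate the monomials in (5), and satisfy $\sum|w_i|\le C$. Hence (5) and (9) give

$$b^2=\lambda\Big\|\sum_iw_i\tilde\ell_i-1\Big\|_2^2\le C\lambda h^{2\beta}.$$

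Integrating the conditional inequality (3) proves (8). ∎

**Remark.** The event $G$ does not depend on $\varphi$. If $\varphi$ is a test with values in $\{0,1\}$, apply (8) with $\theta=0$ and with $\theta=1$. On $G$, both error probabilities of the test $1\{U_{\lambda w}\varphi>1/2\}$ are then at most $4K$ times the ideal ones, whatever the hypotheses on $Q$ are. By inversion the same holds for the probabilities that a confidence set misses the true value or contains a given false one.

### 2.2. Applications: The nonparametric case

Let $\mathcal Q$ be any family of distributions on $S$ and $T:\mathcal Q\to\mathbb H$ any map with $\|T\|\le1$. With $H$ denoting the Hellinger distance, the ideal minimax risk and the modulus of continuity of $T$ are

$$R^*(\lambda):=\inf_\varphi\sup_{Q\in\mathcal Q}E\|\varphi(N_\lambda^*)-T(Q)\|^2,\qquad\omega(\delta):=\sup_{H(Q,Q')\le\delta}\|T(Q)-T(Q')\| .$$

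Fix a design which satisfies (4) and $P\{\|X-x\|\le r\}\le g_1r^d$ for all $r>0$. Let $R_n$ be the minimax mean squared error for $T(Q_x)$ in the regression sample, over all models with $Q_x\in\mathcal Q$ which satisfy (5) and $\ell_z\le M$.

**Theorem 2.2.1.** *With constants which may depend on $g_1$, but not on $\mathcal Q$ or $T$,*

$$\tfrac18\,\omega(ck_n^{-1/2})^2\le R_n\le2R^*(ck_n)+Ce^{-ck_n}.$$

Whenever $R^*(\lambda)$ and $\omega(\lambda^{-1/2})^2$ both have the order $\lambda^{-\kappa}$, the risk $R_n$ therefore has the exact order $k_n^{-\kappa}$. This covers bounded real linear functionals on convex families whose modulus behaves like a power (Donoho and Liu [8]).

**Proof.** Let $h=n^{-1/(2\beta+d)}$, so that $nh^d=h^{-2\beta}=k_n$. For the upper bound apply Theorem 2.1.2 with $\lambda=ck_n$ and $c$ so small that $K\le2$. Here $\pi(h)=0$, and outside $G_0$ we use the estimate $0$. Values of $n$ with $h>h_0$ are absorbed in $C$.

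For the lower bound let $Q^0,Q^1\in\mathcal Q$ have densities $q^0,q^1$ and satisfy $H(Q^0,Q^1)\le\delta:=ch^\beta\le1/2$. The measure $Q^0\wedge Q^1$ has mass at least $1-\delta$. Let $\bar Q$ be its normalization. Where $q^1<q^0$ we have $(q^0-q^1)^2/q^0\le4(\sqrt{q^0}-\sqrt{q^1})^2$, and symmetrically. It follows that

$$d\bar Q/dQ^j\le2,\qquad\|d\bar Q/dQ^j-1\|_{L_2(Q^j)}\le4\delta,\qquad j=0,1 .$$

Take a smooth $\phi:\mathbb R^d\to[0,1]$ which equals $1$ for $\|z\|\le1/2$ and $0$ for $\|z\|\ge1$. Put

$$Q_z^j:=\bar Q+\phi((z-x)/h)\,(Q^j-\bar Q).$$

Then $Q_x^j=Q^j$ and $\ell_z\le2$, and (5) holds with vanishing coefficients if $4c\le2^{-\beta}L$.

By convexity, the squared Hellinger distance between the two samples is at most $ng_1h^d\delta^2=g_1c^2$. For small $c$ their variational distance is thus at most $1/2$. The average of the two risks of any estimator is then at least $\|T(Q^0)-T(Q^1)\|^2/8$. ∎

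For the mean of a binary response, these two models force an error of order $k_n^{-1/2}$ with probability at least $1/4$. So $k_n$ cannot be replaced by a sequence of larger order in Corollary 2.1.3.

Theorem 2.2.1 of [10] gives, up to an arbitrarily slowly growing factor, the rate $n^{-2/(d+4)}$ for functionals whose empirical versions satisfy a Berry–Esseen bound. Tightness alone suffices for the full rate.

**Theorem 2.2.2.** *Let $T_k:S^k\to\mathbb R$, $k\ge1$, be any estimators of a real functional $T$. There are estimators $\hat T_n$ based on the regression sample such that*

$$\hat T_n-T(Q)=O_P\big(n^{-\beta/(2\beta+d)}\big)$$

*in every model which satisfies (4)–(6) and $\pi(h)=o(h^{2\beta})$, and for which $k^{1/2}(T_k-T(Q))$ is tight under $Q^k$.*

**Proof.** We first obtain second moments by intersecting confidence intervals, as in Devroye et al. [7].

Consider an ideal sample of size $k$. For $1\le m\le\sqrt k$, compute the given estimator on $m$ disjoint blocks of size $\lfloor k/m\rfloor$. Let $J_m$ be the closed interval of radius $m/\sqrt k$ around a median of these $m$ values. The sets

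$$D_m:=[-k,k]\cap\bigcap_{m\le m'\le\sqrt k}J_{m'}$$

increase with $m$ and equal $[-k,k]$ for $m>\sqrt k$. Let $\bar T_k$ be the midpoint of the first nonempty one.

Choose $A$ such that $P\{|T_j-T(Q)|>A/\sqrt j\}\le1/4$ for all $j$. By Hoeffding's inequality, $P\{T(Q)\notin J_m\}\le e^{-m/8}$ for $m\ge2A^2$. If $T(Q)\in D_m$, then also $\bar T_k\in D_m$. For $k\ge|T(Q)|$ it follows that

$$P\{|\bar T_k-T(Q)|>2m/\sqrt k\}\le9e^{-m/8},\qquad2A^2\le m\le\sqrt k .$$

As $|\bar T_k|\le k$, we get $E(\bar T_k-T(Q))^2=O(1/k)$.

Let $\varphi_k$ be the average of $\bar T_k$ over all permutations of its arguments, and $\varphi_0:=0$. Then $E(\varphi(N_\lambda^*)-T(Q))^2=O(1/\lambda)$. Put $\hat T_n:=U_{\lambda w}\varphi$ with $h=n^{-1/(2\beta+d)}$ and $\lambda=c_1k_n$. In Theorem 2.1.2 the factor $K$ is bounded and $P(G)\to1$, which proves the assertion. ∎

The exponent in the tail condition (6) cannot in general be lowered in Corollary 2.1.3.

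**Example.** Let $X$ be uniform on the unit ball, $x=0$ and $Y\in\{0,1\}$. The functional $T(Q)=Q\{1\}^{1/2}$ is estimated by $(N_\lambda^*\{1\}/\lambda)^{1/2}$ with mean squared error at most $1/\lambda$. For an even integer $s>d$ and small $\delta$, consider the two models

$$Q_z\{1\}=\theta^2+\delta\|z\|^s,\qquad\theta\in\{\delta,2\delta\}.$$

Here $\ell_z=1+\|z\|^sr$ with $\|r\|_2\le2$. So (5) holds for every $\beta$, and (6) holds with exponent $s$, uniformly in $\delta$. The squared Hellinger distance between the samples is at most

$$Cn\delta^2\int\frac{dz}{1+\|z\|^s/\delta}\le Cn\delta^{2+d/s}.$$

Hence no estimator has a uniform rate in probability better than $n^{-s/(2s+d)}$, however large $\beta$ is in (5).

### 2.3. Applications: The semiparametric case

As in [10], let $Q=Q^\vartheta$ belong to a family with a finite dimensional parameter $\vartheta$. The distributions $Q_z$, $z\ne x$, need not belong to it. Let $\varphi_k$ be symmetric, square integrable estimators such that, for independent $W_j$ with distribution $Q$,

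$$k\,E\Big\|\varphi_k(W_1,\dots,W_k)-\vartheta-\frac1k\sum_{j\le k}\psi(W_j)\Big\|^2\to0,\tag{10}$$

where $\int\psi\,dQ=0$ and $\Sigma:=\int\psi\psi^t\,dQ$ is finite. For an efficient estimator, $\Sigma$ is the inverse Fisher information. Signed thinning then behaves like a linear smoother applied to the unknown influence function $\psi$.

**Theorem 2.3.1.** *Assume (4)–(6) and (10). Let $nh^d\to\infty$, $nh^{d+2\beta}\to0$ and $\lambda=c_1nh^d$. Then*

$$U_{\lambda w}\varphi-\vartheta=\sum_iw_i\psi(Y_i)+o_P\big((nh^d)^{-1/2}\big),\qquad\frac{U_{\lambda w}\varphi-\vartheta}{(\sum_iw_i^2)^{1/2}}\to_{\mathcal D}\mathcal N(0,\Sigma),$$

*and $\sum_iw_i^2$ has the exact order $(nh^d)^{-1}$ on $G_0$.*

**Proof.** The last assertion follows from (7) and the Cauchy–Schwarz inequality. Put

$$\rho(N):=\varphi(N)-\vartheta-\lambda^{-1}\int\psi\,dN,\qquad\tau:=N_\lambda^*(S).$$

Replacing $1/\tau$ by $1/\lambda$ in the linear term of (10) causes a mean squared error of

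$$\operatorname{tr}(\Sigma)\,E\Big(\frac{(\tau-\lambda)^2}{\tau\lambda^2}1_{\{\tau\ge1\}}\Big)=O(\lambda^{-2}).$$

Hence $E\|\rho(N_\lambda^*)\|^2=o(1/\lambda)$. Since $K$ is bounded and $P(G)\to1$, the expansion follows from (2) and from (8) applied to $\rho$.

Now condition on the design and on $G$. The linear term has mean

$$\int\psi\Big(\sum_iw_i\tilde\ell_i-1\Big)dQ=O(h^\beta)=o\big((nh^d)^{-1/2}\big).$$

The $\tilde\ell_i$ are bounded by $2M$ and tend to $1$ in $L_2(Q)$, uniformly in $i$ and in the design. So the covariance matrices of the $\psi(Y_i)$ tend uniformly to $\Sigma$. The same bound and (7) give Lindeberg's condition. ∎

**Remark.** The norming can be as small as $n^{-\beta/(2\beta+d)}$ times an arbitrarily slowly growing factor. The corresponding order in Theorem 2.3.5 of [10] is $n^{-2/(d+4)}$ times such a factor.

### 2.4. The cost of the approach

The sum (1) has exponentially many terms. At an interior point it can be approximated by extrapolation from ordinary thinnings. This is a version of the generalized jackknife (cf. Schucany and Sommers [14]) whose order grows with $\lambda h^4$.

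**Theorem 2.4.1.** *Assume (4)–(6) with $\Lambda=\mathbb R^d$ and $\beta\ge2$. Let $h\le h_0$ and $\lambda\le c_1nh^d$ with $c_1$ sufficiently small, and let $0<\varepsilon\le1/2$. There is a randomized estimator $\tilde\theta$, which evaluates $\varphi$ at no more than $(e^{\lambda h^4}/\varepsilon)^C$ subsamples, such that for all $\varphi$ and $\theta$*

$$E\big(\|\tilde\theta-U_{\lambda w}\varphi\|^21_G\big)\le\varepsilon^2\big(E\|\varphi(N_\lambda^*)-\theta\|^4\big)^{1/2}.$$

**Proof.** We condition on the design and on $G$. Put $R:=(E\|\varphi(N_\lambda^*)-\theta\|^4)^{1/4}$ and

$$p(t):=\lambda\big((1-t)w+tw^+\big),\qquad\Psi(t):=U_{p(t)}\varphi-\theta,\qquad t\in\mathbb C .$$

Both $w$ and $w^+$ reproduce affine functions, and by (5) the density $\ell_z$ is affine in $z$ up to an $L_2$-error $C\|z-x\|^2$. As in the proof of Theorem 2.1.2, we get $\max(a,v)\le1/9$ and $b^2\le C\lambda h^4$ for $|t|\le3$. By Theorem 1.1, the operators $U_{p(t)}$ then have norm at most $A:=2e^{C\lambda h^4}$. In particular the polynomial $\Psi$ has $L_2$-norm at most $AR$ on this disc.

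By Lemma 2.1.1 there is a constant $\eta\in(0,1)$ such that $p(t)\in[0,1]^n$ for $1-\eta\le t\le1$. Take the nodes $t_j:=1-\eta j/m$, $0\le j\le m$, and let $d_j$ be the values at $0$ of their Lagrange polynomials. Then

$$\sum_jd_j=1,\qquad\sum_j|d_j|\le\sum_j\frac{(m/\eta)^m}{j!\,(m-j)!}\le(2e/\eta)^m .$$

Hermite's remainder formula

$$\Psi(0)-\sum_jd_j\Psi(t_j)=\frac1{2\pi i}\oint_{|t|=3}\Psi(t)\prod_{j=0}^m\frac{t_j}{t_j-t}\,\frac{dt}t$$

shows that its left side has $L_2$-norm at most $2^{-m-1}AR$.

Let $\bar\varphi_j$ be the average of $\varphi$ over $D$ independent thinnings with the probabilities $p(t_j)$, and put $\tilde\theta:=\sum_jd_j\bar\varphi_j$. Applying the operator bound to the real statistic $\|\varphi-\theta\|^2$, we obtain

$$E\|\bar\varphi_j-U_{p(t_j)}\varphi\|^2\le D^{-1}E\,U_{p(t_j)}\big(\|\varphi-\theta\|^2\big)\le AR^2/D .$$

The $L_2$-norm of $\tilde\theta-U_{\lambda w}\varphi$ is therefore at most

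$$\big(2^{-m-1}A+(2e/\eta)^m(A/D)^{1/2}\big)R .$$

With $m=\lceil\log_2(A/\varepsilon)\rceil$ and $D=\lceil4A\varepsilon^{-2}(2e/\eta)^{2m}\rceil$ this is at most $\varepsilon R$. The number $(m+1)D$ of evaluations satisfies the stated bound. ∎

If $h$ is chosen by $\lambda=c_1nh^d$, then $\lambda h^4$ has the order of

$$B_n:=\lambda(\lambda/n)^{4/d},$$

which is the square of the second order Hellinger bound in [10]. This exponent cannot be reduced. By a *black box procedure* we mean an estimator which sees the sample and learns about $\varphi$ only by evaluating it. It may randomize, and it may choose arbitrary point configurations as arguments, in the light of earlier answers.

**Theorem 2.4.2.** *Let $X$ be uniform on the unit ball and $x=0$. Let $\lambda=\lambda_n\le n$ satisfy $B_n\to\infty$. There are finite sets $S_n$ and a constant $c=c(d)>0$ with the following property. For any black box procedures $\tilde\theta_n$ using at most $e^{cB_n}$ evaluations, there are models with responses in $S_n$, statistics $\varphi$ with values in $\{-1,0,1\}$, and targets $\theta\in\{-1,1\}$, all depending on $n$, such that*

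$$P\{\varphi(N_\lambda^*)\ne\theta\}\to0,\qquad\liminf_{n\to\infty}P\{|\tilde\theta_n-\theta|\ge1\}\ge1/2 .$$

*The models satisfy $\ell_z\le2$ and (5) with $L=1$ for every $\beta\ge2$.*

**Proof.** The statistic will act as a verifier who knows the distribution, as in the sample amplification problem of Axelrod et al. [1].

Let $S_n:=\{1,\dots,n^3\}\times\{-1,1\}$. For a vector $\xi$ of $n^3$ signs put $Y=(J,\xi_JV)$. Here the label $J$ is uniform and independent of $(X,V)$, and $V$ is a sign with

$$E(V\mid X=z)=\tfrac12-\tfrac14\|z\|^2 .$$

Then $\ell_z=1+\|z\|^2r$ with $|r|\le1/2$, so the conditions on the model hold.

Put $h:=(\lambda/(8n))^{1/d}$ and $\delta:=h^2/16$. Define $c=c(d)$ by $\lambda\delta^2/4=2cB_n$. Let $A_\xi$ be the set of configurations $(j_1,s_1),\dots,(j_k,s_k)$ with distinct labels such that

$$k\ge\lambda/2,\qquad\frac1k\sum_{l\le k}\xi_{j_l}s_l\ge\frac12-\delta .$$

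Let $\varphi:=\theta1_{A_\xi}$. Since $\lambda\ge B_n\to\infty$, the inequalities of Chernoff and Hoeffding give, for every $\xi$,

$$P\{N_\lambda^*\notin A_\xi\}\le e^{-\lambda/8}+\lambda^2/n^3+e^{-2cB_n}\to0 .$$

Now draw $\xi$ and $\theta$ independently and uniformly. With probability tending to one, the observed labels are distinct and at most $\lambda/4$ design points satisfy $\|X_i\|\le h$. Condition on such a sample. The $\xi_j$ remain independent. Their conditional means have modulus at most $1/2$, and at most $1/2-h^2/4$ for all but $\lambda/4$ labels.

For a fixed configuration with $k\ge\lambda/2$ distinct labels, the average in the definition of $A_\xi$ thus has conditional mean at most $1/2-2\delta$. By Hoeffding's inequality, any fixed configuration lies in $A_\xi$ with conditional probability at most $e^{-2cB_n}$.

Run the procedure with all answers set to zero. Its queries then depend only on the sample and on its own randomness. The conditional probability that one of them lies in $A_\xi$ is at most $e^{-cB_n}$. If none does, this run coincides with the true one. Both this event and the output of the run are independent of $\theta$, so that

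$$P\{|\tilde\theta_n-\theta|\ge1\}\ge\tfrac12-o(1).$$

Some fixed pair $(\xi,\theta)$ does at least as badly as the average. ∎

**Remark.** Suppose that the sample could be turned into a point process close to $N_\lambda^*$ in variational distance, uniformly over these models. One evaluation would then suffice, contrary to Theorem 2.4.2. For $\beta>2$, Corollary 2.1.3 therefore cannot be derived from any such approximation in distribution.

For bounded, consistent estimators at an interior point, there are three ranges in the worst case. Below $n^{4/(d+4)}$ ideal observations, a bounded number of evaluations suffices. Between $n^{4/(d+4)}$ and $k_n$, the logarithm of the number of evaluations has the exact order $B_n$. Above $k_n$, no general transfer is possible. We have not treated unknown $\beta$, nor losses such as the supremum norm, which are not squared Hilbert space distances.

## References

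[1] **Axelrod B., Garg S., Han Y., Sharan V. and Valiant G.**, On the statistical complexity of sample amplification, arXiv:2201.04315, 2022.

[2] **Bargmann V.**, On a Hilbert space of analytic functions and an associated integral transform I, *Comm. Pure Appl. Math.*, **14** (1961), 187–214.

[3] **Bugni F.A., Canay I.A. and Kim D.**, Approximating an ideal experiment with induced order statistics, arXiv:2603.07255, 2026.

[4] **Carroll R.J., Ruppert D. and Welsh A.H.**, Local estimating equations, *J. Amer. Statist. Assoc.*, **93** (1998), 214–227.

[5] **Carswell B.J., MacCluer B.D. and Schuster A.**, Composition operators on the Fock space, *Acta Sci. Math. (Szeged)*, **69** (2003), 871–887.

[6] **Chaudhuri P.**, Nonparametric estimates of regression quantiles and their local Bahadur representation, *Ann. Statist.*, **19** (1991), 760–777.

[7] **Devroye L., Lerasle M., Lugosi G. and Oliveira R.I.**, Sub-Gaussian mean estimators, *Ann. Statist.*, **44** (2016), 2695–2725.

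[8] **Donoho D.L. and Liu R.C.**, Geometrizing rates of convergence II, *Ann. Statist.*, **19** (1991), 633–667.

[9] **Falk M., Hüsler J. and Reiss R.-D.**, *Laws of Small Numbers: Extremes and Rare Events*, 3rd ed., Birkhäuser, Basel, 2010.

[10] **Falk M. and Marohn F.**, Laws of small numbers: Some applications to conditional curve estimation, in: *Probability Theory and Applications* (J. Galambos and I. Kátai, eds.), Kluwer, Dordrecht, 1992.

[11] **Falk M. and Reiss R.-D.**, Statistical inference for conditional curves: Poisson process approach, *Ann. Statist.*, **20** (1992), 779–796.

[12] **Good I.J. and Toulmin G.H.**, The number of new species, and the increase in population coverage, when a sample is increased, *Biometrika*, **43** (1956), 45–63.

[13] **Owen G.**, Multilinear extensions of games, *Management Sci.*, **18** (1972), P64–P79.

[14] **Schucany W.R. and Sommers J.P.**, Improvement of kernel type density estimators, *J. Amer. Statist. Assoc.*, **72** (1977), 420–423.

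[15] **Stone C.J.**, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8** (1980), 1348–1360.

[16] **Surgailis D.**, On multiple Poisson stochastic integrals and associated Markov semigroups, *Probab. Math. Statist.*, **3** (1984), 217–239.

[17] **Zacharovas V. and Hwang H.-K.**, A Charlier–Parseval approach to Poisson approximation and its applications, *Lith. Math. J.*, **50** (2010), 88–119.
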